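# Everything, Ratifiability or Nothing: What Can Be Learned in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike decision process, rewards and transitions depend on the agent's policy. Bell et al. (2021) showed that value-based learners can converge only to ratifiable policies in such environments, and sometimes do not converge at all. We determine what an *arbitrary* learner can be guaranteed to converge to. Suppose the environment predicts the agent by sampling its policy, and takes more than $n$ samples with probability $O(e^{-c\omega(n)})$. There are three regimes. If $\int^\infty\sqrt{\omega(n)}\,n^{-3/2}\,dn$ diverges, every solution concept with a closed graph is learnable, including optimality. If it converges, such a concept that prescribes optimal play in ordinary MDPs is learnable exactly when it permits every ratifiable policy, and its learners reach only ratifiable policies. With no tail bound, and at least three actions, no concept of this kind is learnable. Along the way we construct one learner that converges almost surely to a ratifiable policy in every Hölder continuous environment. We also show that a learner which converges to a non-ratifiable policy in one such environment can end up worse off than under every ratifiable policy in another.

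## 1 Introduction

This paper is about learning in environments that respond to the learner's policy. Consider an automated negotiator. Before making an offer, a counterpart can run trial negotiations against a copy of it. If the copy accepts low offers, the counterpart makes a low offer. Once an offer is on the table, accepting is better than walking away. A policy of accepting everything nevertheless does badly.

Bell et al. (2021) introduced *Newcomblike decision processes* (NDPs) to model situations of this kind. They identified two problems with value-based reinforcement learning. First, it can converge only to a *ratifiable* policy, meaning one that is optimal when its own effect on the environment is held fixed. Such a policy can be far from optimal. Second, it may fail to converge, although every continuous NDP has a ratifiable policy. They proposed, as the aim of further research, learners that detect and correct these failures.

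We ask whether such learners exist, allowing unlimited memory and computation. The obstacle is exploration. A learner whose policy converges can try every *action* infinitely often, and in a Markov decision process (MDP) that is enough. In an NDP it may also need to try other *policies*, and it can leave a neighbourhood of its limit only finitely often. What it can learn therefore depends on how much the environment's local behaviour reveals. This turns out to be governed by how long the environment spends sampling the policy.

**Contributions** Our main result, Theorem 3, is the trichotomy described in the abstract. In Sect. 2 we show that ratifiability is forced on learners of every kind by a weak performance guarantee, and that it is attainable in all Hölder environments by a single learner. In Sect. 3 we find the exact tail condition under which optimal policies become learnable. The boundary lies at tails of about $\exp(-n/\log^2 n)$. In Sect. 4 we show that no learner converges to a ratifiable policy in every continuous NDP.

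### 1.1 Newcomblike Decision Processes

Fix a finite state set $S$, a finite action set $A$ with $|A|\ge2$, and a finite set $\mathcal R\subset[0,1]$ of rewards containing $0$ and $1$. Also fix a discount factor $\gamma\in[0,1)$ and an initial distribution with full support. Let $O=S\times\mathcal R$ be the set of *outcomes* and $\Pi=\Delta(A)^S$ the set of policies. Neighbourhoods of policies are taken relative to $\Pi$.

An *MDP* is an array $M(o\mid s,a)$ of outcome distributions. We assume throughout that its entries are positive, although they may be arbitrarily small. An *NDP* is a continuous map $N$ from $\Pi$ to MDPs. We identify MDPs with constant NDPs. We write $\|\cdot\|$ for the maximum norm, which for NDPs includes a maximum over policies.

Let $J_M(\pi)$ be the expected discounted return of $\pi$ in $M$. It is uniformly continuous in $(M,\pi)$. Put $J_N(\pi)=J_{N(\pi)}(\pi)$ and

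$$\mathrm{Opt}(N)=\arg\max_\pi J_N(\pi),\qquad \mathrm{Rat}(N)=\{\pi:\pi\in\arg\max_\sigma J_{N(\pi)}(\sigma)\}.$$

The members of $\mathrm{Rat}(N)$ are the strongly ratifiable policies of Bell et al. (2021). Their Theorem 3 says that this set is non-empty.

**Newcomb's Problem** (noisy version): There is one state, $\gamma=0$, and rewards are $0$ or $1$. If the agent one-boxes with probability $p$, then one-boxing has mean reward $0.1+0.5p$ and two-boxing has mean reward $0.3+0.5p$. The optimal policy is $p=1$. The only ratifiable policy is $p=0$.

Here the predictor needs only one sample from the policy. Other predictors may keep sampling until they are satisfied. A *sampler* is a randomised procedure that repeatedly and adaptively names a state $s$ and receives an independent draw from $\pi(\cdot\mid s)$. It halts with an output after $\tau$ draws, and has no other access to $\pi$.

**Definition 1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and unbounded, with $\omega(0)=0$. An $\omega$-sampler is a sampler for which there are $C,c>0$ such that*

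$$\mathbb P_\pi(\tau>n)\le Ce^{-c\,\omega(n)}\quad\text{for all }\pi\in\Pi,\ n\ge0.\tag{1}$$

*The class $\mathcal C_\omega$ consists of the NDPs $N$ such that, for each $(s,a)$, some $\omega$-sampler has output distribution $N(\pi)(\cdot\mid s,a)$ for every $\pi$.*

Every NDP belongs to $\mathcal C_\omega$ for some $\omega$ (Lemma 11). The class of all NDPs is thus the case in which no tail bound is known.

### 1.2 Learners and Goals

A *learner* chooses a policy $\pi_t$ at each time $t=1,2,\dots$, as a measurable function of its history and private randomness. The action $a_t$ is drawn from $\pi_t(\cdot\mid s_t)$, and the outcome $(s_{t+1},r_t)$ from $N(\pi_t)(\cdot\mid s_t,a_t)$. The learner does not see the environment's samples. We write $\mathbb P_N$ for the law of the run.

**Definition 2.** *A goal on a class $\mathcal C$ assigns a non-empty set $G(N)\subseteq\Pi$ to each $N\in\mathcal C$, and has a closed graph in $\mathcal C\times\Pi$. It is sound if $G(M)\subseteq\mathrm{Opt}(M)$ for every MDP $M\in\mathcal C$. A learner learns $G$ if, in every $N\in\mathcal C$, the sequence $\pi_t$ almost surely converges to a member of $G(N)$.*

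By continuity of $J$, both $\mathrm{Opt}$ and $\mathrm{Rat}$ are sound goals. Put

$$I(\omega)=\int_1^\infty\frac{\sqrt{\omega(n)}}{n^{3/2}}\,dn .$$

**Theorem 3.**

- *(a) If $I(\omega)=\infty$, every goal on $\mathcal C_\omega$ is learnable. In particular, $\mathrm{Opt}$ is learnable.*
- *(b) If $I(\omega)<\infty$, a sound goal $G$ on $\mathcal C_\omega$ is learnable if and only if $\mathrm{Rat}(N)\subseteq G(N)$ for all $N$ in the class. Any learner that learns $G$ also learns $\mathrm{Rat}$, and $\mathrm{Opt}$ is not learnable. The same holds for the classes of Hölder, Lipschitz and $C^\infty$ NDPs.*
- *(c) If $|S|(|A|-1)\ge2$, no sound goal on the class of all NDPs is learnable.*

### 1.3 A First Observation

A learner cannot tell two environments apart with certainty if they differ little along the policies that it plays.

**Lemma 4.** *For NDPs $N,N'$, let $D=\sum_t\|N(\pi_t)-N'(\pi_t)\|^2$. For every learner and every event $E\subseteq\{D<\infty\}$, if $\mathbb P_N(E)>0$ then $\mathbb P_{N'}(E)>0$.*

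This already gives a speed limit. Suppose that a learner's limits in MDPs are almost surely optimal. Let $N$ be Lipschitz and $\pi\notin\mathrm{Rat}(N)$. Taking $N'$ to be the MDP $N(\pi)$ shows that $\sum_t\|\pi_t-\pi\|^2=\infty$ almost surely in $N$. For instance, such a learner cannot approach one-boxing at rate $t^{-1/2-\epsilon}$.

## 2 Ratifiability

Suppose that a learner converges to one-boxing in Newcomb's Problem. Change the predictor so that it behaves as before when $p$ is very close to $1$, but fills the box for certain once $p$ is slightly further away. The new environment is almost an MDP, and two-boxing earns $0.8$ in it. A run that converges to one-boxing gathers only finitely many noisy observations of the change. By Lemma 4 such runs still have positive probability, and in the limit they earn $0.6$. We now turn this argument into a characterisation.

### 2.1 Necessity

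A *cutoff* for a neighbourhood $U$ of $\pi$ is a function $\chi:\Pi\to[0,1]$ that equals $1$ near $\pi$ and $0$ outside $U$.

**Definition 5.** *A class is flexible if it consists of all NDPs whose entries lie in some algebra of continuous functions on $\Pi$, where the algebra contains the polynomials and a cutoff for every neighbourhood of every policy.*

The continuous, Hölder, Lipschitz and $C^\infty$ classes are flexible.

**Theorem 6.** *Let $\mathcal C$ be flexible. Suppose that in some member of $\mathcal C$ a learner converges with positive probability to a policy that is not ratifiable. Then there are an MDP $M$ and $\Delta>0$ with the following property. Arbitrarily close to $M$ there is an $N\in\mathcal C$ in which, with positive probability, the learner converges to a policy $\pi_\infty$ satisfying*

$$J_N(\pi_\infty)<\min_{\sigma\in\mathrm{Rat}(N)}J_N(\sigma)-\Delta .$$

Bell et al. (2021, Theorem 2) derive ratifiability from greediness and accurate $Q$-values. Theorem 6 makes no assumption about how the learner works. Any learner whose limits are guaranteed to be no worse than the *worst* ratifiable policy has only ratifiable limits. In this sense, the limits of value-based learning cannot be corrected without risk.

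It is also impossible for a learnable sound goal to exclude any ratifiable policy.

**Theorem 7.** *If a learner learns a sound goal $G$ on a flexible class $\mathcal C$, then it learns $\mathrm{Rat}$ on $\mathcal C$, and $\mathrm{Rat}(N)\subseteq G(N)$ for every $N\in\mathcal C$.*

For optimality, the failure can be made both nearly certain and nearly total.

**Theorem 8.** *Let $\mathcal C$ be flexible, let $\delta>0$, and suppose that a learner converges almost surely in every MDP. There is an $N\in\mathcal C$ with $(1-\gamma)\max J_N\ge1-\delta$ in which, with probability at least $1-\delta$, the learner converges to a policy with $(1-\gamma)J_N(\pi_\infty)\le\delta$.*

### 2.2 Sufficiency

Call $G$ *local* on $\mathcal C$ if $\pi\in G(N)$ implies $\pi\in G(N')$ whenever $N,N'\in\mathcal C$ agree on a neighbourhood of $\pi$.

**Theorem 9.** *Let $\mathcal C$ be the union of compact sets $K_1\subseteq K_2\subseteq\cdots$. Let $G$ be local on $\mathcal C$ and a goal on each $K_m$. Then some deterministic learner converges almost surely to a member of $G(N)$ in every $N\in\mathcal C$.*

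The learner holds a hypothesis, consisting of an environment and a policy that $G$ permits there, and tests it near that policy. Hypotheses are coded continuously by real numbers, and the learner always uses the least code not yet rejected. The codes increase to a limit. Hence the policies converge, even when $G(N)$ is a continuum.

Ratifiability is local. The NDPs with Hölder exponent $1/m$, Hölder constant $m$ and entries at least $1/m$ form a compact set, by the Arzelà–Ascoli theorem. This gives the following.

**Corollary 10.** *One learner converges almost surely to a ratifiable policy in every Hölder NDP, without knowing the Hölder exponent or constant.*

The proof of Theorem 9 uses positivity only to ensure that all states are visited, so bandit NDPs may have zero entries. It therefore covers Loss-Averse Rock-Paper-Scissors and Lipschitz realisations of the Repellor Problem. These are the examples in which Bell et al. (2021) respectively conjecture and prove that softmax agents do not converge.

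## 3 Convergence to Optimal Policies

The negative results above require an environment that can change its response to some policies while responding to others exactly as before. We now determine when a sampling predictor can do this. Let $\mathcal A_\omega$ be the set of functions $g(\pi)=\mathbb E_\pi Y$, where $Y$ is the bounded real output of an $\omega$-sampler.

**Lemma 11.** *(i) $\mathcal A_\omega$ is an algebra of continuous functions containing the polynomials, and $\mathcal C_\omega$ consists of the NDPs with entries in $\mathcal A_\omega$. (ii) $\mathcal C_\omega$ is the union of an increasing sequence of compact sets. (iii) Every NDP lies in some $\mathcal C_\omega$.*

**Theorem 12.** *If $I(\omega)=\infty$, two members of $\mathcal C_\omega$ that agree on a non-empty open set of policies are equal. If $I(\omega)<\infty$, then $\mathcal C_\omega$ is flexible.*

In the first case every goal is local, so Theorem 9 gives Theorem 3(a). In the second case Theorems 7, 8 and 9 give Theorem 3(b). For the Hölder, Lipschitz and $C^\infty$ classes, Corollary 10 takes the place of Theorem 9.

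For example, if $\omega(n)\asymp n/(\log n)^p$, optimal policies are learnable exactly when $p\le2$. One learner handles all predictors with bounded or exponentially tailed sample counts, without knowing the bound. No learner handles all predictors with tails $\exp(-cn^{0.99})$.

The integral has a simple interpretation. Under a fully mixed policy, a fluctuation of probability $e^{-\omega(n)}$ moves the empirical frequencies of $n$ samples by about $\sqrt{\omega(n)/n}$. Up to constants, $I(\omega)$ is the sum of these distances over $n=1,2,4,\dots$. The proof carries information across the policy space in steps of these sizes.

## 4 Non-Convergence of Policies

Ratifiable policies exist in every continuous NDP, and by Theorem 9 they can be learned under any given tail bound, however weak. Some bound is nevertheless needed.

**Theorem 13.** *Let $|S|(|A|-1)\ge2$. For every learner that learns $\mathrm{Rat}$ on the Lipschitz NDPs, there is a continuous NDP in which its policies almost surely do not converge.*

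Together with Theorem 7, this proves Theorem 3(c). It also gives a counterpart of Theorem 6 of Bell et al. (2021) that is independent of the algorithm. With three actions, every learner whose limits are ratifiable fails to converge, with positive probability, in some continuous bandit NDP.

## 5 Related Work

### 5.1 Learning and Newcomblike problems

The model, the connection with ratifiability, and the suggestion that environments estimate policies by sampling all come from Bell et al. (2021). Cooper et al. (2024) study sampling predictors in decision problems that are known to the agent.

Ratifiability is called performative stability in the literature on performative prediction (Perdomo et al., 2020). Mandal et al. (2023) prove convergence of regularised retraining in reinforcement learning under sensitivity conditions. Farina and Perdomo (2026) and Mandal (2026) remove or weaken such conditions by considering stability of *mixtures*. Corollary 10 concerns the last iterate, gives an exactly ratifiable limit, and places no bound on sensitivity. It gives no efficiency guarantee, and related computational problems are PPAD-hard (Anagnostides et al., 2026).

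### 5.2 Incomplete learning and learning in games

It is well known that convergent behaviour can prevent identification of the environment (Rothschild, 1974; Borkar and Varaiya, 1979). Lemma 4 is a standard adaptive form of Kakutani's (1948) criterion. The closest precedent for Theorem 3(a) is the observation of Aghion et al. (1991) that local experiments suffice for a Bayesian agent facing an analytic payoff function. Theorem 3 concerns all learners, locates the boundary, and identifies what remains learnable beyond it.

The learner of Theorem 9 combines identification by enumeration (Gold, 1967) with the familiar device of following the leftmost surviving branch of a tree. Hypothesis testing was used to learn equilibria by Foster and Young (2003), and Germano and Lugosi (2007) obtain almost sure convergence in generic games. The impossibility theorem of Hart and Mas-Colell (2003) restricts the form of the dynamics, whereas Theorem 13 does not.

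### 5.3 Bernoulli factories and quasi-analyticity

Our samplers are multivariate Bernoulli factories, and Lemma 11(iii) is a version of the theorem of Keane and O'Brien (1994). Nacu and Peres (2005) relate exponential tails to analyticity. For one coin, this gives the case $\omega(n)=n$ of Theorem 12. Holtz et al. (2011) and Taylor (2026) characterise power-law tails. The threshold in Theorem 12 lies between these two scales.

The first half of its proof is in the spirit of Beurling's quasi-analyticity theorems (see Koosis, 1988). The second half combines the infinite convolution construction of Ingham (1934) with the Poisson estimator (see Beskos et al., 2006).

## 6 Discussion and Further Work

The two failures found by Bell et al. (2021) have different causes. In Hölder environments, non-convergence can be removed by changing the algorithm. The restriction to ratifiable limits cannot be removed without risking outcomes worse than all of them, unless more is known about the environment. A sufficiently light tail on the predictor's sample count is knowledge of the right kind.

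Three features of the definitions matter.

First, the guarantees are almost sure. Theorem 6 gives no lower bound on the probability of failure, and we do not claim Theorem 7 for learners that may fail with small probability. Theorem 8 does cover such learners, provided they converge in MDPs.

Second, the whole sequence of policies must converge. If a set of times of density zero may be ignored, Theorem 9 needs no locality. The learner can run its tests over all of $\Pi$ at square times and play its hypothesised policy otherwise.

Third, goals are closed under uniform perturbations of the environment. First-order stationarity of $J_N$ is not closed in this sense. It is local, however, and it is closed on sets of NDPs with uniformly Lipschitz derivatives. Theorem 9 therefore gives a learner that reaches stationary policies in all smooth NDPs. That learner one-boxes, and pays the price described in Theorem 6.

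The main open questions are quantitative. How fast can the policy converge to an optimum when the predictor takes at most $k$ samples? What is the best trade-off between the gain from leaving ratifiability and the probability of the loss in Theorem 6? It would also be useful to allow the policy to affect which outcomes are possible at all.

# A Proof of Lemma 4

Choose $L$ with $\mathbb P_N(E\cap\{D\le L\})>0$. Let $\mathbb P^*$ be the law of the run in which outcome $t$ is drawn from $N'$ if $\sum_{u\le t}\|N(\pi_u)-N'(\pi_u)\|^2\le L$, and from $N$ otherwise. This sum is known before outcome $t$ is drawn. The laws $\mathbb P^*$ and $\mathbb P_{N'}$ agree on subsets of $\{D\le L\}$.

Let $\eta>0$ be a lower bound on the entries of $N'$. For outcome distributions $p,p'$ with $p'\ge\eta$,

$$\mathrm{KL}(p\,\|\,p')\le\sum_o\frac{(p_o-p'_o)^2}{p'_o}\le\frac{|O|}{\eta}\|p-p'\|^2 .$$

By the chain rule, $\mathrm{KL}(\mathbb P_N\,\|\,\mathbb P^*)\le|O|L/\eta$ on every finite horizon, and hence for the whole run. Thus $\mathbb P_N\ll\mathbb P^*$, and $\mathbb P_{N'}(E)\ge\mathbb P^*(E\cap\{D\le L\})>0$. ∎

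# B Proofs of Theorems 6, 7 and 8

Fix a learner. Let $\Lambda(N)$ be the set of policies $\pi$ such that, for every neighbourhood $B$ of $\pi$, the learner converges to a point of $B$ with positive probability in $N$. Since $\Pi$ has a countable base, almost surely the limit belongs to $\Lambda(N)$ whenever it exists.

**Lemma 14.** *Let $\mathcal C$ be flexible and $N,N'\in\mathcal C$. If $\pi\in\Lambda(N)$ and $N'(\pi)=N(\pi)$, then there are $N''\in\mathcal C$ arbitrarily close to $N'$ with $\pi\in\Lambda(N'')$.*

*Proof.* Given $\epsilon>0$, choose a neighbourhood of $\pi$ on which $N$ and $N'$ differ by at most $\epsilon$, and a cutoff $\chi$ for it. Then $N''=\chi N+(1-\chi)N'$ belongs to $\mathcal C$ and is within $\epsilon$ of $N'$. It equals $N$ on an open neighbourhood $U$ of $\pi$. On any run converging to a point of $U$, the sum $\sum_t\|N(\pi_t)-N''(\pi_t)\|^2$ has finitely many non-zero terms. Lemma 4 now gives $\pi\in\Lambda(N'')$. ∎

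*Proof of Theorem 6.* By assumption there are $N_0\in\mathcal C$ and $\pi\in\Lambda(N_0)\setminus\mathrm{Rat}(N_0)$. Let $M=N_0(\pi)$ and $3\Delta=\max J_M-J_M(\pi)>0$. Lemma 14 gives $N\in\mathcal C$ arbitrarily close to $M$ with $\pi\in\Lambda(N)$. If $N$ is close enough, then $|J_{N(\sigma)}(\sigma')-J_M(\sigma')|<\Delta$ for all $\sigma,\sigma'$.

Every $\sigma\in\mathrm{Rat}(N)$ then satisfies

$$J_N(\sigma)=\max_{\sigma'}J_{N(\sigma)}(\sigma')>\max J_M-\Delta .$$

On the other hand, $J_N(\pi)<\max J_M-2\Delta$. This inequality persists on a neighbourhood of $\pi$, and the learner converges to a point of that neighbourhood with positive probability. ∎

In what follows, *raising the mean reward* at $(s,a)$ by $\beta$ means moving probability $\beta$ from the outcome $(s^*,0)$ to $(s^*,1)$, for a fixed state $s^*$. This is possible when $|\beta|$ is small, and it leaves the state transitions unchanged.

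*Proof of Theorem 7.* Since the learner learns $G$ and $G(N)$ is closed, $\emptyset\ne\Lambda(N)\subseteq G(N)$ for all $N\in\mathcal C$. Lemma 14 and the closed graph of $G$ give, for $N,N'\in\mathcal C$,

$$\pi\in\Lambda(N)\ \text{ and }\ N'(\pi)=N(\pi)\quad\Longrightarrow\quad\pi\in G(N').\tag{2}$$

Take $N'$ to be the MDP $N(\pi)$. By soundness, $\pi$ is optimal in it. So $\Lambda(N)\subseteq\mathrm{Rat}(N)$, and the learner learns $\mathrm{Rat}$.

Now let $N'\in\mathcal C$ and $\pi\in\mathrm{Rat}(N')$, and put $M=N'(\pi)$. We construct an NDP whose only ratifiable policy is $\pi$. For $\sigma\in\Pi$, write $u=\pi-\sigma$ and

$$b_\sigma(s,a)=u(a\mid s)-\sum_{a'}\sigma(a'\mid s)\,u(a'\mid s).$$

Obtain $N(\sigma)$ from $M$ by raising the mean rewards by $c\,b_\sigma(s,a)$, for a small fixed $c>0$. The entries of $N$ are polynomials, so $N\in\mathcal C$. Also $N(\pi)=M$. In every state,

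$$\sum_a\sigma(a\mid s)\,b_\sigma(s,a)=0,\qquad\sum_a\pi(a\mid s)\,b_\sigma(s,a)=\sum_a u(a\mid s)^2 .$$

The initial distribution has full support, so for $\sigma\neq\pi$,

$$J_{N(\sigma)}(\sigma)=J_M(\sigma)\le J_M(\pi)<J_{N(\sigma)}(\pi).$$

Hence $\mathrm{Rat}(N)=\{\pi\}$, and so $\Lambda(N)=\{\pi\}$. By (2), $\pi\in G(N')$. ∎

*Proof of Theorem 8.* Choose MDPs $M_0$ and $M_1$ whose mean rewards are all at most $\delta$ and all at least $1-\delta$, respectively. In $M_0$ the policies converge, so the closure $Z$ of $\{\pi_t:t\ge1\}$ is almost surely countable. By Fubini's theorem, some $\sigma\in\Pi$ has $\mathbb P_{M_0}(\sigma\in Z)=0$. As $Z$ is closed, $\sigma$ has a neighbourhood $U$ with $\mathbb P_{M_0}(Z\cap U\neq\emptyset)\le\delta$.

Let $\chi$ be a cutoff for $U$, and put $N=(1-\chi)M_0+\chi M_1$. Then $(1-\gamma)J_N(\sigma)\ge1-\delta$. The laws $\mathbb P_N$ and $\mathbb P_{M_0}$ agree on subsets of $\{Z\cap U=\emptyset\}$. On that event the limit satisfies $N(\pi_\infty)=M_0$. ∎

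# C Proof of Theorem 9

We may assume that $K_1\ne\emptyset$. Let $\Gamma_m$ be the graph of $G$ over $K_m$, which is compact. For $\pi,\sigma\in\Pi$, put $\pi^{k,\sigma}=(1-\frac1k)\pi+\frac1k\sigma$. As $\sigma$ varies, these are exactly the policies that dominate $(1-\frac1k)\pi$ coordinatewise. They form a neighbourhood of $\pi$ and lie within $1/k$ of it.

**Tolerances.** For each $k$ there is $\epsilon_k>0$ such that, whenever $m\le k$, $N\in K_m$ and $(H,\pi)\in\Gamma_k$,

$$\max_{\sigma\in\Pi}\|H(\pi^{k,\sigma})-N(\pi^{k,\sigma})\|\le4\epsilon_k\quad\Longrightarrow\quad\operatorname{dist}\big((N,\pi),\Gamma_m\big)<1/k.\tag{3}$$

Otherwise, for some $m\le k$, there would be counterexamples with tolerance tending to zero. By compactness they have a limit point $(H,\pi,N)$. There $H$ and $N$ agree near $\pi$, while $\pi\in G(H)$ and $\pi\notin G(N)$. This contradicts locality.

The set $K_k$ is equicontinuous. We can therefore choose a finite set $F_k$ of fully mixed policies so dense that a bound of $3\epsilon_k$ over $\sigma\in F_k$ implies the premise of (3), for all $H,N\in K_k$ and all $\pi$.

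**Codes.** Every non-empty compact metric space is a continuous image of the Cantor set. Choose Cantor sets $X_m\subset[m,m+\frac12]$ and continuous surjections $X_m\to\Gamma_m$. Together they define a continuous map $x\mapsto(H_x,\rho_x)$ on the closed set $X=\bigcup_mX_m$.

**The learner.** Start at level $k=1$ with no code rejected. Trial $i=1,2,\dots$ has three steps.

1. Let $x_i$ be the least code not yet rejected. If $x_i\in X_m$ with $m>k$, raise $k$ to $m$.
2. For each $\sigma\in F_k$, play $\rho_{x_i}^{k,\sigma}$ until every state–action pair has occurred $n_i$ times. Estimate the MDP induced by this policy from the first $n_i$ outcomes of each pair. Choose $n_i$ by Hoeffding's inequality so that, with conditional probability at least $1-2^{-i}$, all estimates in the trial have error at most $\epsilon_k$. In that case call the trial *accurate*.
3. Let $e(x)$ be the largest discrepancy between $H_x$ and these estimates. Reject every $x\in X_1\cup\dots\cup X_k$ with $e(x)>\epsilon_k$. If $e(x_i)\le2\epsilon_k$, call the trial a *success* and increase $k$ by one.

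At every stage the rejected set is bounded and relatively open, so $x_i$ exists. Each trial ends almost surely, since the policies played are fully mixed and all transitions have positive probability.

**Convergence.** Let $N$ be the true environment. By the Borel–Cantelli lemma, almost surely only finitely many trials are inaccurate. Fix such a run. Choose $m$ larger than the level of every inaccurate trial and such that $N\in K_m$. Choose $x^*\in X_m$ with $H_{x^*}=N$. Only trials of level at least $m$ can reject $x^*$. These are accurate, so $x^*$ is never rejected. The sequence $x_i$ is thus non-decreasing and bounded, and converges to some $x_\infty\in X$.

Suppose there were only finitely many successes. Step 1 never raises the level above $m$, so the level would eventually equal a constant $k$. Take any two sufficiently late trials $i<l$. In trial $i$ we have $e(x_i)>2\epsilon_k$, because it is not a success. We also have $e(x_l)\le\epsilon_k$, because $x_l\in X_1\cup\dots\cup X_k$ survives it. So $\|H_{x_i}-H_{x_l}\|>\epsilon_k$ for all such pairs, contradicting the compactness of $K_k$.

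Hence there are infinitely many successes, and $k\to\infty$. All policies played in trial $i$ are within $1/k$ of $\rho_{x_i}$, so $\pi_t\to\rho_{x_\infty}$. In an accurate success of level $k\ge m$, the environments $H_{x_i}$ and $N$ differ by at most $3\epsilon_k$ at the policies tested. By (3), $(N,\rho_{x_i})$ is within $1/k$ of $\Gamma_m$. Passing to the limit gives $\rho_{x_\infty}\in G(N)$. ∎

# D Proof of Lemma 11

We use the following result.

**Lemma 15** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $W\subset(0,1)$ be a closed interval and $f:W\to(0,1)$ real analytic. There is a procedure that turns independent $p$-coins into an $f(p)$-coin for every $p\in W$. The number of coins that it uses has exponential tails, uniformly in $p\in W$.*

The function $\omega$ is strictly increasing and subadditive, and $\omega(n)/n$ is non-increasing. Condition (1) is equivalent to finiteness of

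$$\Phi(\theta)=\sup_\pi\mathbb E_\pi e^{\theta\omega(\tau)}$$

for some $\theta>0$. In that case Jensen's inequality gives $\Phi(\theta)\to1$ as $\theta\to0$.

Suppose that a procedure makes $Z$ calls to independent copies of an $\omega$-sampler. Here $Z$ may depend on the results, but has exponential tails uniformly in $\pi$. By subadditivity and the Cauchy–Schwarz inequality, its total number of draws $\tau'$ satisfies

$$\mathbb E_\pi e^{\theta\omega(\tau')}\le\sum_{k\ge0}\mathbb P_\pi(Z=k)^{1/2}\,\Phi(2\theta)^{k/2}.\tag{4}$$

For small $\theta$ this is bounded uniformly in $\pi$, so the procedure is an $\omega$-sampler.

*Proof of (i).* Let $g(\pi)=\mathbb E_\pi Y$. Summing over transcripts $v=((s_1,a_1),\dots,(s_{|v|},a_{|v|}))$ gives

$$g_n(\pi):=\mathbb E_\pi[Y;\tau\le n]=\sum_{|v|\le n}y_v\,b_v\prod_{l\le|v|}\pi(a_l\mid s_l).\tag{5}$$

Here $b_v\ge0$ is the probability that the sampler, given the answers in $v$, makes the queries in $v$ and then halts. The number $y_v$ is its mean output in that case. The polynomials $g_n$ converge uniformly to $g$, so $g$ is continuous. Constants and the coordinates $\pi(a\mid s)$ lie in $\mathcal A_\omega$. Sums and products are obtained by running two samplers independently. Entries of members of $\mathcal C_\omega$ are means of indicators, and so lie in $\mathcal A_\omega$.

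Conversely, let an NDP have entries in $\mathcal A_\omega$. They take values in $[\eta,1-\eta]$ for some $\eta\in(0,\frac12)$. Write one entry as $g=\mathbb E_\pi Y$, with $|Y|\le B$ and $B\ge1$. Running the sampler and declaring heads with probability $(Y+B)/(2B)$ yields a coin of bias $(g+B)/(2B)$. Apply Lemma 15 with $f(p)=2Bp-B$ on $W=f^{-1}([\eta,1-\eta])$. By (4), this gives an $\omega$-sampler for a $g$-coin.

To sample an outcome, choose $o\in O$ uniformly, flip the coin for its entry, and output $o$ on heads. Otherwise repeat. Each round succeeds with probability $1/|O|$, so (4) applies again.

*Proof of (ii).* A sampler with outputs in $O$ is specified by giving, for each transcript, a distribution over the next query or the output. These specifications form a compact product of simplices. The probability $\mathbb P_\pi(\tau\le n,\text{ output }o)$ is jointly continuous in the sampler and $\pi$. So the samplers satisfying (1) with $C=m$ and $c=1/m$ form a compact set. By the uniform tail bound, their output laws, as functions of $\pi$, depend continuously on the sampler in the uniform norm. Let $K_m$ consist of the NDPs realised by such samplers whose entries are all at least $1/m$. These sets are compact and increase to $\mathcal C_\omega$.

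*Proof of (iii).* Let $f_0$ be an entry of $N$, and let $\hat\pi_n$ be the empirical policy from $n$ draws in each state. Define

$$f_{k+1}(\pi)=f_k(\pi)-\mathbb E_\pi f_k(\hat\pi_{n_k}).$$

By uniform continuity and Chebyshev's inequality, we can choose $n_k\ge1$ so that $\|f_{k+1}\|\le2^{-k-1}$. We may use the same $n_k$ for all entries and require $n_{k+1}\ge2n_k$.

Choose $k\ge0$ with probability $2^{-k-1}$ and output $2^{k+1}f_k(\hat\pi_{n_k})$. This output is bounded by $2$ and has mean $\sum_k(f_k-f_{k+1})=f_0$. Let $\omega$ be piecewise linear with $\omega(0)=0$ and $\omega(|S|n_k)=k+1$. It is concave, and $\Phi(\theta)<\infty$ for $\theta<\log2$. By (i), $N\in\mathcal C_\omega$. ∎

# E Proof of Theorem 12

**Lemma 16.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $F$ be a polynomial, $x\in\mathbb R$, $r>0$ and $0<b\le1\le B$. If $|F|\le B$ on the disc $|z-x|\le r$ and $|F|\le b$ on $[x-r,x]$, then $|F|\le b^\theta B$ on $[x,x+r/2]$.*

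*Proof.* Rescale so that $x=0$ and $r=1$. Apply the two-constants theorem (Ransford, 1995, Sect. 4.3) in the unit disc slit along $[-1,0]$. The harmonic measure of the slit is positive and continuous on $(0,\frac12]$ and tends to $1$ at $0$. It is therefore bounded below there by a positive constant. ∎

**The case $I(\omega)=\infty$.** It suffices to show that if $g=\mathbb E_\pi Y\in\mathcal A_\omega$ vanishes on a non-empty open set, then $g=0$. Rescaling $Y$ and $\omega$, we may assume that $|Y|\le1$ and that $c=1$ in (1).

Choose a fully mixed $\sigma_0$ in that open set and any fully mixed $\sigma_1$. Put $\sigma_z=\sigma_0+z(\sigma_1-\sigma_0)$ for $z\in\mathbb C$. Write $g(x)$ for $g(\sigma_x)$ and $g_n(z)$ for $g_n(\sigma_z)$, with $g_n$ as in (5). There are $\delta,\eta>0$ such that $g=0$ on $[-\delta,0]$ and all coordinates of $\sigma_x$ are at least $\eta$ for $x\in[-\delta,1+\delta]$. For such $x$ and real $y$,

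$$|\sigma_{x+iy}(a\mid s)|\le\sigma_x(a\mid s)\sqrt{1+y^2/\eta^2}\le\sigma_x(a\mid s)\,e^{y^2/(2\eta^2)}.$$

The weights $b_v$ in (5) are non-negative, and $\sum_{|v|\le n}b_v\prod_l\sigma_x(a_l\mid s_l)\le1$. Together with (1), this gives

$$|g_n(x+iy)|\le e^{ny^2/(2\eta^2)},\qquad|g(x)-g_n(x)|\le Ce^{-\omega(n)}.\tag{6}$$

For $\ell\ge1$, let $n(\ell)=\omega^{-1}(\ell)$ and $h(\ell)=\sqrt{\ell/n(\ell)}$. The function $h$ is non-increasing. With $\theta$ from Lemma 16, choose $\kappa>0$ such that $\kappa h(1)\le\delta$ and $\kappa^2/(2\eta^2)\le\theta/4$. We claim that for all sufficiently large $\ell$ and all $x\in[0,1]$,

$$|g|\le e^{-\ell}\text{ on }[-\delta,x]\quad\Longrightarrow\quad|g|\le e^{-\theta\ell/2}\text{ on }[-\delta,x+\kappa h(\ell)/2].\tag{7}$$

Take $n=n(\ell)$ and $r=\kappa h(\ell)$. By (6), $|g_n|\le e^{\theta\ell/4}$ on the disc $|z-x|\le r$, and $|g_n|\le(1+C)e^{-\ell}\le1$ on $[x-r,x]$. Lemma 16 and (6) then give

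$$|g|\le(1+C)^\theta e^{-3\theta\ell/4}+Ce^{-\ell}\quad\text{on }[x,x+r/2].$$

For large $\ell$ this is at most $e^{-\theta\ell/2}$, which proves (7).

Let $\ell_k=(2/\theta)^k$. Then

$$\int_{n(\ell_k)}^{n(\ell_{k+1})}\frac{\sqrt{\omega(n)}}{n^{3/2}}\,dn\le2\sqrt{\frac{\ell_{k+1}}{n(\ell_k)}}=2\sqrt{2/\theta}\;h(\ell_k),$$

so $\sum_kh(\ell_k)=\infty$. Fix a large $j$, and choose $m>j$ with $\sum_{k=j+1}^m\kappa h(\ell_k)/2\ge1$. Starting at $x=0$, apply (7) successively with $\ell_m,\ell_{m-1},\dots,\ell_{j+1}$, stopping as soon as the interval contains $1$. Since $\theta\ell_k/2=\ell_{k-1}$, each conclusion supplies the next premise. We obtain $|g(1)|\le e^{-\ell_j}$.

Letting $j\to\infty$ gives $g(\sigma_1)=0$. Fully mixed policies are dense, so $g=0$.

**The case $I(\omega)<\infty$.** By Lemma 11(i), we need only construct cutoffs in $\mathcal A_\omega$. Since we can take products, it suffices to do so in a single coordinate $p=\pi(a\mid s)$. Fix $p_0\in[0,1]$ and $\delta>0$. For $j\ge0$, put

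$$w_j=\omega(2^j),\qquad h_j=\sqrt{w_j/2^j},\qquad\xi_j=\sqrt{2^jw_j}=2^jh_j=w_j/h_j .$$

Concavity gives $\sqrt2\le\xi_{j+1}/\xi_j\le2$. The part of $I(\omega)$ over $[2^j,2^{j+1}]$ is at least $(2-\sqrt2)h_j$, so $\sum_jh_j<\infty$. Choose $j_0$ such that $h_j\le1$ for $j\ge j_0$ and

$$\sum_{j\ge j_0}\frac{e\lceil w_j\rceil}{\xi_j}\le e\sum_{j\ge j_0}\Big(h_j+\frac1{\xi_j}\Big)<\delta .$$

Let $V$ be a sum of independent random variables, of which $\lceil w_j\rceil$ are uniform on $[-e/\xi_j,e/\xi_j]$ for each $j\ge j_0$. Then $|V|<\delta$. Let $\psi$ be the trapezoid that equals $1$ within $2\delta$ of $p_0$ and $0$ beyond $3\delta$. The function $\chi(p)=\mathbb E\,\psi(p-V)$ takes values in $[0,1]$, equals $1$ within $\delta$ of $p_0$, and vanishes beyond $4\delta$. We show that it belongs to $\mathcal A_\omega$.

Write $\chi(p)=\int\hat\chi(\xi)e^{i\xi p}\,d\xi$. Let $j(\xi)$ be the largest $j\ge j_0$ with $\xi_j\le|\xi|$, or $j_0$ if there is none. Then $|\xi|\le2\xi_{j(\xi)}$. For $|\xi|\ge\xi_j$, each uniform variable of index $j$ has characteristic function of modulus at most $1/e$. The transform of $\psi$ is $O((1+\xi^2)^{-1})$. Hence, for some constant $C'$,

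$$|\hat\chi(\xi)|\le C'(1+\xi^2)^{-1}e^{-w_{j(\xi)}}.\tag{8}$$

The sampler first draws $\xi$ from the probability density $f(\xi)\propto(1+\xi^2)^{-1}e^{-w_{j(\xi)}/2}$. It sets $j=j(\xi)$, $\lambda=2^{j+2}$ and $\mu=\sqrt{\lambda^2+\xi^2}$. It then takes $\tau\sim\mathrm{Poisson}(\mu)$ draws at $s$. With $X_l$ the indicator that draw $l$ is $a$, it outputs

$$Y=\operatorname{Re}\Big[\frac{\hat\chi(\xi)}{f(\xi)}\;e^{\mu-\lambda}\prod_{l=1}^\tau\frac{\lambda+i\xi X_l}{\mu}\Big].$$

*The mean is correct.* Given $\xi$, the product has expectation $\exp(\lambda+i\xi p-\mu)$. Hence $\mathbb E_\pi Y=\chi(p)$.

*The output is bounded.* Each factor of the product has modulus at most $1$. Also $\mu-\lambda\le\xi^2/(2\lambda)\le w_j/2$. By (8), $Y$ is bounded.

*The tail is as required.* We have $\mu\le\lambda+|\xi|\le6\cdot2^j$. Concavity gives $\omega(\tau)\le w_j+h_j^2\tau$. For $\beta=1/26$, using $e^u-1\le2u$ on $[0,1]$,

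$$\mathbb E\big[e^{\beta\omega(\tau)}\mid\xi\big]\le\exp\big(\beta w_j+\mu(e^{\beta h_j^2}-1)\big)\le e^{13\beta w_j}=e^{w_j/2}.$$

This is integrable against $f$, and the law of $\tau$ does not depend on $\pi$. So the procedure is an $\omega$-sampler. ∎

# F Proof of Theorem 13

**A family of environments.** The dimension of $\Pi$ is $d=|S|(|A|-1)\ge2$. Choose orthonormal coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ on its affine hull, centred at the uniform policy. Rescale them by a common factor so that $[-1,1]^2\times\{0\}\subset\Pi$. For continuous $u:\mathbb R\to[-4,4]$ and $b\in[-1,1]$, define

$$v(x,y,z)=\big(u(y)-|u(y)|x,\ b-y,\ -z\big),$$

regarded as a vector in $\mathbb R^{S\times A}$ parallel to $\Pi$. Obtain $N_{u,b}(\pi)$ from the MDP with uniform outcomes by raising the mean rewards by $c\,v(\pi)$. The constant $c>0$ is small and does not depend on $u$ or $b$.

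State transitions do not depend on actions. So a ratifiable $\pi=(x,y,z)$ satisfies $\langle v(\pi),\sigma-\pi\rangle\le0$ for all $\sigma\in\Pi$. Taking $\sigma=(\operatorname{sgn}u(y),b,0)$ gives

$$|u(y)|\,(\operatorname{sgn}u(y)-x)^2+(b-y)^2+|z|^2\le0 .$$

Thus, if $u(b)\ne0$, the only ratifiable policy is $(\operatorname{sgn}u(b),b,0)$.

**The construction.** We build Lipschitz functions $u_k$ and points $b_k$ with $u_k(b_k)=(-\frac12)^k$, starting from $u_1\equiv-\frac12$, $b_1=0$ and $T_0=0$. Write $\mathbb P_k$ for the law of the run in $N_{u_k,b_k}$. This NDP is Lipschitz, so $x(\pi_t)\to(-1)^k$ almost surely under $\mathbb P_k$. Choose $T_k>T_{k-1}$ such that

$$\mathbb P_k\big((-1)^kx(\pi_{T_k})\le\tfrac12\big)\le2^{-k}.\tag{9}$$

The laws of $y(\pi_1),\dots,y(\pi_{T_k})$ under $\mathbb P_k$ have countably many atoms. Choose $b_{k+1}$ outside these atoms, with $|b_{k+1}-b_k|\le2^{-k}/T_k$ and $|u_k(b_{k+1})|\le2^{1-k}$. Then choose an open interval $W\ni b_{k+1}$ so short that

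$$\mathbb P_k\big(y(\pi_t)\in W\text{ for some }t\le T_k\big)\le2^{-k}.$$

Obtain $u_{k+1}$ by adding to $u_k$ a tent function supported in $W$, so that $u_{k+1}(b_{k+1})=(-\frac12)^{k+1}$. The tent has absolute height at most $3\cdot2^{-k}$. Throughout, $|u_k|\le4$ and $|b_k|\le1$.

**The limit.** The $u_k$ converge uniformly and the $b_k$ converge. So the NDPs $N_{u_k,b_k}$ converge uniformly to a continuous NDP $N$.

At policies with $y\notin W$, the $k$th and $(k+1)$th environments differ by $O(2^{-k}/T_k)$, with a constant independent of $k$. Couple the two runs until a policy with $y\in W$ is played or the outcomes differ. This shows that, on the first $T_k$ steps, $\mathbb P_k$ and $\mathbb P_{k+1}$ are within $O(2^{-k})$ in total variation.

The horizons $T_k$ increase, and $\mathbb P_l\to\mathbb P_N$ in total variation on every fixed horizon. Summing over $l\ge k$ shows that $\mathbb P_k$ and $\mathbb P_N$ are within $O(2^{-k})$ on the first $T_k$ steps. By (9),

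$$\mathbb P_N\big((-1)^kx(\pi_{T_k})\le\tfrac12\big)=O(2^{-k}).$$

By the Borel–Cantelli lemma, almost surely $(-1)^kx(\pi_{T_k})>\frac12$ for all large $k$. Hence $\pi_t$ does not converge. ∎
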